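# Learning Causal Graphs When the Non-Intervenable Variables Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal graph with a chordal skeleton can be learned with as many experiments as its largest clique needs, and a fixed independent set of non-intervenable variables adds at most one. We let the non-intervenable set change from one experiment to the next and ask: (a) How many more experiments than its hardest clique can a skeleton need? (b) For which skeletons is this excess bounded? (c) What is lost if each set is announced only just before its experiment? For $n$ variables, the answer to (a) is $(1+o(1))\log\log n$. The upper bound comes with a polynomial time design, and the lower bound holds already for interval graphs. We answer (b) by a forbidden induced subgraph characterization. For (c), the loss is $\frac12\log n+O(1)$ experiments for deterministic designs, and it remains of order $\log n$ with randomization.

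## 1 Introduction

Observational data usually determines a causal graph only in part, and the remaining edges must be oriented by experiments. When every variable can be intervened on, the number of experiments is decided by a single clique. Eberhardt [5] conjectured, and Hauser and Bühlmann [9] proved, that the logarithm of the largest clique size is the right number in the worst case. Kocaoglu, Dimakis and Vishwanath [10] showed that this principle nearly survives when some variables cannot be intervened on: if every causal graph with the given skeleton can be learned at all, one additional experiment is enough.

Their result assumes that the same variables are off limits in every experiment. In this paper, each experiment has its own non-intervenable set. We study three problems:

**Problem 1:** When the sets are known in advance, how much harder can a skeleton be than its hardest clique?

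**Problem 2:** Which skeletons stay within a constant number of experiments of their hardest clique, whatever the sets are?

**Problem 3:** How many experiments are lost when the sets are revealed one at a time?

The first problem arises whenever a study is spread over sites, cohorts or cell lines that permit different interventions. The second asks when such a study can be budgeted by inspecting cliques alone. The third describes equipment or approvals whose availability is learned only on the day.

We settle the first and third problems to first order and give a full characterization for the second. As in [10], no design depends on the outcomes of experiments. Section 3 states the results, and the Appendix contains all proofs.

## 2 Notation and Terminology

### 2.1 Causal Graphs and Separating Systems

We use the model of [10]. The causal graph is a directed acyclic graph whose skeleton $G=(V,E)$ is known and chordal. We write $n=|V|$ and $\chi$ for the chromatic number. Logarithms are in base 2.

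A family of vertex sets is a *graph separating system* if every edge has exactly one endpoint in some member. A non-adaptive family of interventions learns every causal graph with skeleton $G$ if and only if it is a graph separating system [10, Theorem 1].

We need the following standard facts about a chordal graph [8].

- Every induced subgraph is chordal, and its chromatic number equals its clique number.
- The vertices can be ordered so that the earlier neighbors of each vertex are pairwise adjacent.
- It is the intersection graph of subtrees of a tree. Pairwise intersecting subtrees have a common node.
- One can find in polynomial time a clique whose removal leaves components with at most $n/2$ vertices each [7].

The *subchromatic number* $s(G)$ is the least number of parts in a partition of $V$ where each part induces a disjoint union of cliques. For $W\subseteq V$ we write $s(W)=s(G[W])$. This quantity is subadditive in $W$, and it equals its maximum over the components of $G[W]$.

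### 2.2 Schedules and Labels

A *schedule* is a sequence $\mathcal S=(S_1,\dots,S_m)$ of subsets of $V$, with $m\ge1$. Experiment $j$ may intervene on any set disjoint from $S_j$. The *list* of a variable is $L(v)=\{j\in[m]:v\notin S_j\}$. The variables of $S_\infty=\bigcap_j S_j$ are never intervenable. We assume that $S_\infty$ is independent, since an edge inside it cannot be separated.

The scheduled experiments may not be enough. We measure the shortfall by the number of *extra* experiments needed, where an extra experiment only has to avoid $S_\infty$. Number the extra experiments $m+1,m+2,\dots$, and let the *label* $c(v)$ be the set of experiments that intervene on $v$. A design is permitted and learns every causal graph with skeleton $G$ exactly when

1. $c(v)\cap[m]\subseteq L(v)$ for all $v$, and $c(v)=\emptyset$ for $v\in S_\infty$;
2. adjacent vertices have different labels.

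Call such a labeling *valid*. Let $t=t(G,\mathcal S)$ be the least number of extra experiments in a valid labeling. Let $t_0=t_0(G,\mathcal S)$ be the maximum of the same quantity over the cliques of $G$, each taken on its own. Then $t\ge t_0$. The *price* of a skeleton is
$$p(G)=\max_{\mathcal S}\,\big(t(G,\mathcal S)-t_0(G,\mathcal S)\big).$$

## 3 Summary of Contributions

### 3.1 Schedules That Cost One Experiment

Suppose that all $S_j$ equal one independent set. Theorem 2 of [10] says that the optimal number of experiments is $\lceil\log\chi\rceil$ or $\lceil\log(\chi+1)\rceil$. In our notation $t\le t_0+1$, and [10] also decides in polynomial time which case holds.

Later work treats non-intervenable variables as variables of infinite cost [11], studies adaptive search with costs [3], and allows interventions to hit random sets [4]. There the available actions stay the same throughout the study. We know of no earlier bounds for changing non-intervenable sets.

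The bound of [10] extends to two families of schedules, each containing the constant ones.

**Proposition 1.** *We have $t\le t_0+1$ in each of the following cases.*

*a) Every $S_j$ is independent.*

*b) The distinct sets of the schedule occur $m_1,\dots,m_r$ times, and $\sum_i2^{-m_i}\le\frac12$.*

The exact algorithm does not extend to general schedules, unless P = NP.

**Proposition 2.** *The number $t_0$ can be computed in polynomial time. Deciding whether $t=t_0$ is NP-complete.*

### 3.2 The Price of an Arbitrary Schedule

**Theorem 1.** *Every chordal graph satisfies $p(G)\le\lceil\log(s(G)+1)\rceil$. For every schedule, a valid design with at most $t_0+\lceil\log(\log n+2)\rceil$ extra experiments can be found in polynomial time.*

The design splits $G$ into cliques and solves each of them by a matching. It rests on the logarithmic bound for the subchromatic number of chordal graphs, due to Broersma, Fomin, Nešetřil and Woeginger [2]. Our main result is that its leading term cannot be improved.

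**Theorem 2.** *For every large $n$ there are an interval graph on $n$ vertices and a schedule with $t_0=0$ and*
$$t\ \ge\ \log\log n-2\log\log\log n-O(1).$$

**Corollary 1.** *The largest price of a chordal skeleton on $n$ vertices is $(1+o(1))\log\log n$.*

In the example, each clique on its own can be learned from the scheduled experiments. Yet every way of using these experiments leaves a clique of size $\Omega(\log n/(\log\log n)^2)$ with no edge separated.

If labels are viewed as machines and variables as jobs, the problem becomes one of load balancing. From the lower bound of Azar, Naor and Rom [1] for online assignment we take the idea of repeatedly confining new jobs to an unpredictable half of the machines. That argument prescribes the allowed machines of each job freely. Here the allowed labels always form a whole power set, which lets variables avoid each other by taking labels of different sizes. We prevent this by repeating each list of a sparse random family many times. The repetition makes large labels scarce, and the number of experiments is tuned so that small labels are scarce too.

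### 3.3 Skeletons with Bounded Price

Let $H_1$ be a single vertex. Obtain $H_{d+1}$ from the disjoint union of two copies of $H_d$ by adding a vertex adjacent to all the others.

**Theorem 3.** *For a class $\mathcal G$ of chordal graphs, the following are equivalent.*

*a) The price is bounded on $\mathcal G$.*

*b) The subchromatic number is bounded on $\mathcal G$.*

*c) For some $d$, no member of $\mathcal G$ contains $H_d$ as an induced subgraph.*

Thus the graphs $H_d$ are the only obstruction to a constant additive bound. For example, trees, block graphs and split graphs have $s(G)\le2$, so their price is at most 2.

For interval graphs, the link between the subchromatic number and these subgraphs is due to Gandhi, Greening, Pemmaraju and Raman [6]. Our proof covers all chordal graphs, with a much weaker dependence on $d$. It uses breadth-first layering, a standard tool in bounding chromatic numbers.

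### 3.4 Schedules Revealed Online

An *online design* knows $G$ and chooses the $j$-th intervention after seeing only $S_1,\dots,S_j$. It chooses its extra experiments once the schedule has ended.

**Theorem 4.**

*a) A deterministic polynomial time online design uses at most $\frac12(\lceil\log n\rceil+t_0)+1$ extra experiments. In particular, it uses at most $t+\frac12\log n+2$.*

*b) For every $n\ge4$ there is a chordal skeleton on $n$ vertices on which each deterministic online design needs $\lfloor\frac12\log n\rfloor$ extra experiments for some schedule with $t=0$.*

*c) For every large $n$ there is a chordal skeleton on $n$ vertices on which each randomized online design needs $\Omega(\log n)$ extra experiments in expectation for some fixed schedule with $t=0$.*

The worst-case excess over the hardest clique is therefore 1 for a fixed set, about $\log\log n$ for a known schedule, and about $\frac12\log n$ for a deterministic design facing an unknown schedule. We leave open the second-order term in Corollary 1, the constant in Theorem 4(c), and whether $t$ can be approximated in polynomial time with additive error $o(\log\log n)$.

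## Appendix

### A.1 Proof of Proposition 1

In both cases we use $t_0+1$ extra experiments and give $S_\infty$ the empty label.

a) If $\emptyset\ne L(v)\ne[m]$, choose $j\notin L(v)$ with $j+1\in L(v)$, counting cyclically in $[m]$, and set $c(v)=\{j+1\}$. Two vertices that receive this label both lie in $S_j$, so they are not adjacent.

The remaining vertices have $L(v)=[m]$ and may take any label. A largest clique needs $\chi$ distinct labels, so $2^{m+t_0}\ge\chi$. Hence
$$2^{m+t_0+1}\ge\chi+2^m\ge\chi+m+1.$$
At least $\chi$ labels are thus unused, and we color the remaining vertices properly with them.

b) Group the experiments into blocks with equal $S_j$. Every list is a union of blocks. For a nonempty list $L$, allow only labels that meet every block contained in $L$. Different lists then have disjoint sets of allowed labels, none of them empty.

By a union bound, at least half of the subsets of $L$ meet all its blocks. So $L$ has at least $2^{|L|-1}\cdot2^{t_0+1}=2^{|L|+t_0}$ allowed labels. By the definition of $t_0$, a clique of vertices with list $L$ has at most $2^{|L|+t_0}$ members. The vertices with list $L$ can therefore be properly colored with their allowed labels. ∎

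### A.2 Proof of Proposition 2

For a clique and a given number of extra experiments, a valid labeling is a matching of the vertices to permitted labels. If a vertex has more than $n$ permitted labels, we may keep any $n$ of them, since it can be matched last. No clique needs more than $\lceil\log n\rceil$ extra experiments. So an optimal labeling of a clique can be found in polynomial time. A chordal graph has at most $n$ maximal cliques, which can be listed efficiently [8], and this gives $t_0$. It follows that deciding $t=t_0$ is in NP.

For hardness we reduce from 3-SAT, with one scheduled experiment per literal. Take a clique with one vertex for each Boolean variable $x$, having list $\{x,\bar x\}$. For each clause add a vertex adjacent to this whole clique, whose list consists of the literals of the clause.

We can forbid a label $c$ with $|c|\le3$ at a vertex $v$ as follows. Add a new clique of $2^{|c|}$ vertices whose lists are the subsets of $c$, and join $v$ to the vertex with list $c$. With no extra experiments, induction on list size forces each vertex of the new clique to take its entire list as its label. The graph stays chordal. In this way, forbid all non-singleton labels at the variable and clause vertices.

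Each clique on its own has a valid labeling with no extra experiments, so $t_0=0$. In a valid labeling of the whole graph with no extra experiments, each variable vertex takes one of its literals, which we read as the false one. A clause vertex can then be labeled exactly when its clause has a true literal. Hence $t=0$ if and only if the formula is satisfiable. ∎

### A.3 Proof of Theorem 1

Let $V_1,\dots,V_r$ partition $V$, with each part inducing a disjoint union of cliques. Label each of these cliques validly using the same $t_0$ extra experiments. Add $\lceil\log(r+1)\rceil$ further experiments, and assign the parts distinct nonempty subsets of them. Append the subset of $V_i$ to the label of each vertex of $V_i\setminus S_\infty$.

An edge inside a part lies in one of the cliques, so it is separated. An edge between parts has at most one endpoint in $S_\infty$, so the further experiments separate it. Taking $r=s(G)$ proves the first claim.

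For the algorithm, remove from each component a clique that leaves pieces of at most half its size. Let $V_1$ be the union of the removed cliques, and repeat on what remains. This gives a partition with $r\le\lfloor\log n\rfloor+1$. The cliques are labeled by matching, as in A.2. ∎

### A.4 Proof of Theorem 2

Let $k$ be a sufficiently large even integer. Set
$$\ell=\frac{3k}2,\qquad u=\lceil5\log k\rceil,\qquad D=\Big\lfloor \frac ku\Big\rfloor,\qquad m=2k+2D,\qquad B=\binom{\ell}{k},\qquad \mu=\Big\lfloor\frac{B}{16k^3}\Big\rfloor .$$
Then $m\le3k$, $D\ge4u$ and $\mu\ge B/(32k^3)$. We first choose the lists.

**Lemma 1.** *For every $X\subseteq[m]$ with $|X|\ge2k$ there is a family $\mathcal L_X$ of $\ell$-subsets of $X$ such that, for every $k$-set $c\subseteq X$:*

*(i) at least $k^3/2$ members contain $c$;*

*(ii) whenever $c\subseteq Y\subseteq X$, at most $2k^3(3/4)^{|X\setminus Y|}+k^2$ members $L$ satisfy $c\subseteq L\subseteq Y$.*

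*Proof.* Include each $\ell$-subset independently with probability $k^3/\binom{|X|-k}{k/2}$, which is at most 1. The count in (i) has mean $k^3$. By the Chernoff bound, it falls below $k^3/2$ with probability at most $e^{-k^3/8}$.

For $k/2\le b\le2k$ we have $\binom{b-1}{k/2}/\binom{b}{k/2}=1-\frac{k}{2b}\le\frac34$. So the count $Z$ in (ii) has mean at most $z=k^3(3/4)^{|X\setminus Y|}$. Since $\mathbb E\,2^Z\le e^{z}$, Markov's inequality gives $\Pr[Z\ge2z+k^2]\le2^{-k^2}$. There are at most $3^{3k}$ pairs $(c,Y)$, so with positive probability all the conditions hold. ∎

Count the pairs $c\subseteq L$, using (i) and the case $Y=X$ of (ii). This gives
$$\frac{k^3}{2B}\binom{|X|}k\le|\mathcal L_X|\le\frac{3k^3}{B}\binom{|X|}k,\qquad\text{and so}\qquad \frac1{64}\binom{|X|}{k}\le\mu|\mathcal L_X|\le\binom{|X|}{k}.\tag{1}$$

**The instance.** Take the rooted tree whose nodes are the sequences $(x_1,\dots,x_i)$ of distinct elements of $[m]$ with $0\le i\le D$. The ancestors of a sequence are its prefixes. For such a node write $X_i=[m]\setminus\{x_1,\dots,x_i\}$. For every $L\in\mathcal L_{X_i}$, place $\mu$ vertices with list $L$ at the node. The lists define the schedule by $S_j=\{v:j\notin L(v)\}$, and $S_\infty$ is empty.

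Two vertices are adjacent when their nodes are equal or one is an ancestor of the other. This is an interval graph: order the leaves depth first, and represent each vertex by the leaves below its node. Every clique lies on a path from the root to a leaf, and the vertices on such a path form a clique.

The tree has at most $2m^D$ nodes, and by (1) each holds at most $2^m$ vertices. Since $D\log m\le k/2$, the graph has at most $2^{4k}$ vertices.

**Lemma 2.** *This instance has $t_0=0$.*

*Proof.* Fix a leaf $(x_1,\dots,x_D)$. For $A\subseteq[m]$, let $\pi(A)$ be the least $j$ with $x_j\in A$, or $D+1$ if there is none.

Each vertex $v$ on the path to this leaf spreads one unit of mass evenly over the $k$-sets $c\subseteq L(v)$ with $\pi(c)=\pi(L(v))$. The number of these sets is $\binom{\ell-1}{k-1}=2B/3$ if $\pi(L(v))\le D$, and $B$ otherwise.

Fix a $k$-set $c$ and put $j=\pi(c)$. A vertex that sends mass to $c$ has a list $L$ with $c\subseteq L\subseteq X_{j-1}$. Its depth $i$ is at most $j-1$, because lists at depth $i$ avoid $x_1,\dots,x_i$. Apply Lemma 1(ii) with $X=X_i$ and $Y=X_{j-1}$. The total mass on $c$ is at most
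$$\frac{3\mu}{2B}\sum_{i=0}^{j-1}\Big(2k^3(3/4)^{j-1-i}+k^2\Big)\le\frac{3\mu}{2B}\big(8k^3+(D+1)k^2\big)\le\frac{27\mu k^3}{2B}<1.$$
So any set of vertices on the path sends its mass to at least as many $k$-sets as it has members. By Hall's theorem, these vertices have distinct labels inside their lists. ∎

**Lemma 3.** *For every choice of sets $c(v)\subseteq L(v)$, some clique of at least $D^2/(4096k)$ vertices receives a single set.*

*Proof.* Let $T$ be the largest size of a clique on which $c$ is constant. We may assume $T\le k$. Put $q=k+u$, and call a set *short* if it has at most $q$ elements.

We first show that many vertices receive short sets. Since $\ell-k=k/2$, we have $\binom{\ell}{k+w}\le2^{-w}B$ for all $w\ge0$. A list therefore has at most $2^{-u}B\le B/k^5$ subsets that are not short. The $\mu$ vertices with a given list at a given node form a clique, so at most $TB/k^5\le\mu/2$ of them receive such subsets. By (1), each node of depth $i$ has at least $\frac1{128}\binom{m-i}{k}$ vertices with short sets.

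Now choose a leaf uniformly at random, and put $a=m-D=2k+D$. Given its ancestor at depth $i$, the set $X_D$ is a uniformly random $a$-subset of $X_i$. A fixed short subset of $X_i$ lies in $X_D$ with probability at least $\binom aq/\binom{m-i}q$. Also,
$$\frac{\binom{m-i}{q}}{\binom{m-i}{k}}\le\Big(\frac{m-k}{k}\Big)^{u}=\Big(1+\frac{2D}k\Big)^{u}\le e^2<8 .$$
Each depth thus contributes in expectation at least $\frac1{1024}\binom aq$ vertices on the path whose sets are short and contained in $X_D$. Fix a leaf with at least $\frac{D}{1024}\binom aq$ such vertices in total. They form a clique.

Finally, we count the sets available to them. For $1\le w\le q$ we have $\binom a{w-1}/\binom aw\le q/(a-q)<1$. So the number of short subsets of $X_D$ is at most
$$\binom aq\frac{a-q}{a-2q}=\binom aq\frac{k+D-u}{D-2u}\le\frac{4k}{D}\binom aq .$$
By the pigeonhole principle, $T\ge D^2/(4096k)$. ∎

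Take any valid labeling and apply Lemma 3 to the sets $c(v)\cap[m]$. The resulting clique must be separated by the extra experiments alone. Hence
$$2^t\ge \frac{D^2}{4096k}=\Omega\Big(\frac{k}{\log^2k}\Big).$$
Given $n$, let $k$ be the largest even integer with $4k\le\log n$, and pad the graph to $n$ vertices with isolated vertices of list $[m]$. Taking logarithms proves Theorem 2. Together with Theorem 1, this proves Corollary 1. ∎

### A.5 Proof of Theorem 3

**(b) implies (a).** This is Theorem 1.

**(a) implies (c).** The graphs of A.4 are built from single vertices by taking disjoint unions and adding vertices adjacent to everything. Each operation turns induced subgraphs of $H_d$ into an induced subgraph of $H_{d+1}$. So each of these graphs is an induced subgraph of some $H_d$.

If (c) fails, each graph $G'$ of A.4 is therefore an induced subgraph of some $G\in\mathcal G$. Extend its schedule as follows. For each vertex outside $G'$, add a new experiment that lies in no other list, and let it be the only element of that vertex's list. These vertices have private labels, so $t_0$ is still 0. Every valid labeling of $G$ restricts to one of $G'$, so $t$ does not decrease. By Theorem 2 the price is unbounded on $\mathcal G$.

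**(c) implies (b).** Order the vertices of a chordal graph $G$ so that the earlier neighbors of each vertex are pairwise adjacent. An interior vertex of an induced path cannot come after both of its neighbors on the path. Hence:

$(*)$ An induced path whose first step is increasing is increasing throughout.

Say that a vertex *enters* a set $C$ if it precedes all of $C$ and has a neighbor in $C$.

**Lemma 4.** *(i) The vertices entering a connected set $C$ are pairwise adjacent.*

*(ii) If $s(W)\ge3$, there is a connected $C\subseteq W$ with $s(C)\ge s(W)/2$ such that every vertex of $C$ has a neighbor in $W$ that enters $C$.*

*Proof.* (i) Let $y$ be the first vertex of $C$, and let $v$ enter $C$. A shortest path from $v$ to $y$ in $G[C\cup\{v\}]$ is increasing by $(*)$, so it is a single edge. Thus all entering vertices are earlier neighbors of $y$.

(ii) Take a component of $G[W]$ with subchromatic number $s(W)$. Split it into layers by distance from its first vertex $\rho$. No edge joins two different layers of the same parity. So some component $C$ of some layer has $s(C)\ge s(W)/2>1$. In particular, this layer is not $\{\rho\}$.

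Let $y\in C$, and let $v$ be a neighbor of $y$ in the previous layer. Every edge from $v$ into $C$ ends a shortest path from $\rho$, so it is increasing by $(*)$. Applying $(*)$ to shortest paths from $v$ in $G[C\cup\{v\}]$ shows that $v$ precedes all of $C$. ∎

We prove by induction that chordal graphs with no induced $H_d$ satisfy $s\le f(d)$ for some function $f$. We may take $f(1)=0$. Suppose $f(d)$ is defined, and let $G$ be chordal with no induced $H_{d+1}$.

*Neighborhoods have small subchromatic number.* Fix a vertex $v$. Any two induced copies of $H_d$ in $N(v)$ share a vertex or are joined by an edge, since otherwise they would form $H_{d+1}$ with $v$. Each copy is connected. In a subtree representation of $G$, the copies therefore occupy pairwise intersecting subtrees, which have a common node. The clique at that node meets every copy. Removing this clique and $v$ from the closed neighborhood $N[v]$ leaves no copy of $H_d$. So
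$$s(N[v])\le a:=f(d)+2 .$$

*A large subchromatic number produces $H_{d+1}$.* Put $r=2^d$, and suppose that $s(G)\ge2^r(2ra+3)$. Start with $W_1=V$, and for $i=1,\dots,r$ do the following.

1. Apply Lemma 4(ii) to $W_i$ to get $C_i$, and pick $z_i\in C_i$.
2. For each $h\le i$, pick a neighbor $v_{h,i}\in W_h$ of $z_i$ that enters $C_h$.
3. Set $W_{i+1}=C_i\setminus\bigcup_{h\le i}N[v_{h,i}]$.

The sets are nested as $W_1\supseteq C_1\supseteq W_2\supseteq C_2\supseteq\cdots$. So $z_i\in C_h$ for $h\le i$, and step 2 is possible. Moreover $s(W_{i+1})\ge s(W_i)/2-ra$, so the quantity $s(W_i)+2ra$ loses at most a factor 2 per round. Thus $s(W_i)\ge3$ for all $i\le r$, and step 1 is possible.

The vertices $v_{h,i}$ are distinct. Those with different $h$ lie in the disjoint sets $W_h\setminus C_h$. For $i<i'$, the vertex $v_{h,i'}$ is adjacent to $z_{i'}\in W_{i+1}$, while $v_{h,i}$ is not.

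Consider two of them, $v_{h,i}$ and $v_{h',i'}$.

- If the intervals $[h,i]$ and $[h',i']$ share an integer $g$, then both vertices enter $C_g$. They are adjacent by Lemma 4(i).
- If $i<h'$, then $v_{h',i'}\in W_{i+1}$, so they are not adjacent.

These vertices therefore induce the intersection graph of all intervals of $\{1,\dots,2^d\}$. The dyadic intervals among them induce $H_{d+1}$, a contradiction. So we may take $f(d+1)=2^r(2ra+3)$. ∎

### A.6 Proof of Theorem 4

a) A *cell* is a maximal set of vertices with identical labels so far. In experiment $j$, intervene on $\min\{|C\setminus S_j|,\lceil|C|/2\rceil\}$ intervenable vertices of each cell $C$.

Let $C^*$ be a final cell, and let $h$ be the number of scheduled experiments in which some vertex of $C^*$ was intervenable. In each such experiment, the cell $C\supseteq C^*$ was replaced by one of size at most $\lceil|C|/2\rceil$. Indeed, either both new cells are that small, or all of $C\setminus S_j$ was intervened on and $C^*$ lies on the intervened side. Hence $|C^*|\le\lceil n/2^h\rceil$.

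All lists in $C^*$ lie within the same $h$ experiments, so a clique in $C^*$ also has at most $2^{h+t_0}$ vertices. Combining the two bounds, every final cell has chromatic number at most $2^g$, where $g=\lfloor(\lceil\log n\rceil+t_0)/2\rfloor$. Take $g+1$ extra experiments. In each cell, color the vertices outside $S_\infty$ properly with nonempty subsets of these experiments. The resulting labeling is valid.

b) Let $h=\lfloor\frac12\log n\rfloor$. Take a clique on $4^h$ vertices, padded with isolated vertices, and let $m=2h$. The first $h$ experiments are unrestricted. After them, some set $U$ of $2^h$ clique vertices has a common label. Make $U$ the non-intervenable set of the last $h$ experiments. The design then needs $h$ extra experiments to separate $U$.

With the schedule known in advance, we could give $U$ the $2^h$ subsets of $[h]$, and give the other clique vertices the remaining subsets of $[2h]$. So $t=0$.

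c) Let $\ell$ be the largest multiple of 5 with $2^{5\ell}\le n$. Take a clique on the pairs $(P,b)$, where $P$ is an $\ell$-subset of $[4\ell]$ and $b\in[2^\ell]$, padded with isolated vertices. Among the first $4\ell$ experiments, $(P,b)$ is intervenable exactly in those of $P$.

There follow $\lceil\log n\rceil+1$ experiments with a common non-intervenable set $U$. With probability $\frac12$, $U$ is a uniformly random *row*, consisting of all pairs with one value of $P$. Otherwise it is a uniformly random *column*, consisting of all pairs with one value of $b$.

Each of these schedules has $t=0$. A row can take the $2^\ell$ subsets of its set $P$, and in a column each $(P,b)$ can take $P$. The vertices outside $U$ can take distinct nonempty sets of later experiments.

Fix the design's random choices. Its labels after $4\ell$ experiments do not depend on $U$. Call a label *long* if it has more than $4\ell/5$ elements.

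- Suppose at least half of the clique vertices have long labels. Then in at least a third of the rows, at least a quarter of the labels are long. A set $P$ has at most $\sum_{w\le\ell/5}\binom\ell w\le2^{3\ell/4}$ long subsets. In each such row, some label is shared by at least $2^{\ell/4}/4$ vertices.
- Otherwise, in at least a third of the columns, at least a quarter of the labels are not long. For $1\le w\le\ell$ we have $\binom{4\ell}{w-1}\le\frac13\binom{4\ell}{w}$, so there are at most $\frac32\cdot3^{-\ell/5}\binom{4\ell}{\ell}$ such labels. In each such column, some label is shared by at least $3^{\ell/5}/6\ge2^{\ell/4}/6$ vertices.

In either case, with probability at least $\frac16$ over $U$, the design needs at least $\ell/4-3$ extra experiments. Averaging over its random choices, some fixed $U$ forces at least $(\ell/4-3)/6=\Omega(\log n)$ extra experiments in expectation. ∎
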